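# Multilabel predictions with sets of probabilities: the case of arbitrary symmetric losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multilabel predictions when uncertainty is described by a convex set of probabilities. For the Hamming and ranking losses, it is known that the undominated predictions can be outer-approximated efficiently from the probability bounds of the individual labels. We show that this holds for every loss that is a function of the confusion matrix, including the F-measure, Jaccard and 0/1 losses. Moreover, the smallest outer approximation that these bounds allow can be computed in polynomial time, up to an arbitrarily small fixed widening of the bounds. For monotone losses and unnested intervals, membership in this smallest set can be decided exactly in polynomial time. Without either assumption the problem is coNP-complete. We also obtain the best label-wise partial order for weighted ranking losses.

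**Keywords:** multilabel, cautious predictions, probability sets, F-measure, approximation schemes

## 1. Introduction

In multilabel classification, an instance is associated with a subset of $m$ labels. When data are scarce or incomplete, it is natural to describe our knowledge of this subset by a convex set of probabilities, or *credal set*, and to return all predictions that no other prediction dominates. This *maximal set* is hard to compute, as there are $2^m$ candidates.

Destercke [7, Propositions 1 and 2] showed that, for two losses, the intervals $[l_i,u_i]$ bounding the probability of each label give an efficient outer approximation. Under the Hamming loss, every maximal prediction includes the labels with $l_i>1/2$ and excludes those with $u_i<1/2$. Under the ranking loss, every maximal ranking puts label $i$ above label $j$ when $l_i>u_j$. Both proofs use a decomposition of the loss over labels or pairs of labels. That paper judged similar results unlikely for the F-measure or the 0/1 loss [7, Section 3.3], and left the weighted ranking loss open.

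Later work has mostly kept the same two losses. Carranza Alarcón and Destercke [2] compute the exact maximal set for the Hamming loss with $3^m-1$ lower expectations, and show that the approximation of [7] is exact for binary relevance models. Carranza Alarcón and Nguyen [3] study the same questions for the ranking loss. Other losses have been treated for particular models. Antonucci and Corani [1] consider the 0/1 loss for a naive credal classifier, and Nguyen and Hüllermeier [14] consider abstention with a precise distribution and independent labels. Without independence, even precise marginals do not determine the optimal prediction for the F-measure [16].

In this paper, we assume neither a decomposable loss nor independence. Let $b$ denote the $2m$ upper probabilities of the events $y_i=0$ and $y_i=1$. There is a smallest set $M(b)$ that contains the maximal set of every credal set having these bounds. Our main result (Proposition 1) is that, for every loss that treats the labels symmetrically and every $\varepsilon\in(0,1]$, one can compute in time $(m/\varepsilon)^{O(1/\varepsilon^2)}$ a set $\hat S$ with

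$$M(b)\ \subseteq\ \hat S\ \subseteq\ M\big((1+\varepsilon)b+\varepsilon/m\big).$$

The first inclusion is the guarantee of [7], now for all such losses. The second says that any valid label-wise method, whatever its running time, must keep all of $\hat S$ once the bounds are slightly widened. The set $\hat S$ comes in a form from which it can be counted, listed, or summarized by a partial vector.

Section 2 gives the background, and Section 3.1 proves the main result. Section 3.2 gives an exact membership test, which contains the Hamming result of [7] as a special case. Section 3.3 treats the weighted ranking loss. Section 3.4 shows that the widening cannot be avoided in general unless P = NP.

## 2. Preliminaries

This section introduces the losses we consider and two tools for computing with label-wise bounds.

### 2.1. Multilabel setting and losses

Let $m\ge2$, $[m]=\{1,\dots,m\}$ and $\mathscr Y=\{0,1\}^m$, where $y_i=1$ means that label $i$ is relevant. Write $|y|=\sum_i y_i$. The alternatives form the set $\mathscr A=\{0,\dots,K-1\}^m$. Ordinary multilabel predictions correspond to $K=2$, and larger values of $K$ allow rankings with $K$ levels of tied labels.

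A permutation $\pi$ of $[m]$ acts on vectors by $(\pi z)_{\pi(i)}=z_i$, and on functions on $\mathscr Y$ by $(\pi g)(\pi y)=g(y)$. A loss $\ell:\mathscr A\times\mathscr Y\to\mathbb Q$ is *symmetric* if $\ell(\pi a,\pi y)=\ell(a,y)$ for all $\pi$. Equivalently, it depends only on the confusion matrix, whose entries are the numbers $|\{i:a_i=k,\ y_i=v\}|$. We assume that it is given as a table, which has at most $(m+1)^{2K}$ entries.

For $K=2$, the symmetric losses are the functions of the numbers $TP$, $FP$ and $FN$ of true positives, false positives and false negatives. They include the Hamming and 0/1 losses, and the losses derived from precision, recall, the F-measure $2TP/(2TP+FP+FN)$ and the Jaccard index $TP/(TP+FP+FN)$. We use the convention $0/0=1$.

### 2.2. Probability sets and label-wise bounds

A credal set $\mathscr P$ is a nonempty closed convex set of probabilities on $\mathscr Y$. Its lower expectation is $\underline{\mathbb E}_{\mathscr P}(g)=\min_{P\in\mathscr P}\mathbb E_P(g)$. Its *label-wise bounds* are

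$$b_i^v=\max_{P\in\mathscr P}P(y_i=v),\qquad i\in[m],\ v\in\{0,1\},$$

so that $[l_i,u_i]=[1-b_i^0,\ b_i^1]$. Bounds given to an algorithm are assumed rational.

Conversely, for any nonnegative array $b$ with $b_i^0+b_i^1\ge1$, possibly with entries above 1, define the credal set

$$\mathscr F(b)=\{P:\ P(y_i=v)\le b_i^v\text{ for all }i,v\}.$$

We write $\underline{\mathbb E}_b$ for its lower expectation. Our first tool is the linear program of Padmanabhan et al. [15, Theorem 2.4], written for several blocks of labels instead of one.

**Lemma 1.** *Let $B_1,\dots,B_k$ partition $[m]$, and let $g(y)$ depend only on the counts $n_c=\sum_{i\in B_c}y_i$. Then $\underline{\mathbb E}_b(g)$ is the value of a linear program of size $m^{O(k)}$.*

*Proof.* For each count vector $n$, take variables $\alpha(n)$ and $\beta_i(n)$. Minimize $\sum_n\alpha(n)g(n)$ subject to

$$\sum_n\alpha(n)=1,\quad 0\le\beta_i(n)\le\alpha(n),\quad \sum_{i\in B_c}\beta_i(n)=n_c\,\alpha(n),\quad 1-b_i^0\le\sum_n\beta_i(n)\le b_i^1 .$$

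Any $P\in\mathscr F(b)$ gives the feasible point $\alpha(n)=P(\text{counts}=n)$, $\beta_i(n)=P(\text{counts}=n,\ y_i=1)$. Conversely, if $\alpha(n)>0$, then $\beta(n)/\alpha(n)$ lies in the polytope of points of $[0,1]^m$ with block sums $n$. The vertices of this polytope are binary, so the point is the mean of a distribution on vectors with counts $n$. Mixing these distributions with weights $\alpha(n)$ gives a member of $\mathscr F(b)$ with the same objective value. □

The second tool is linear programming duality, whose use for such bounds goes back to Hailperin [10]. A *certificate* for $g$ is a triple $(c,v,\mu)\in\mathbb R\times\{0,1\}^m\times\mathbb R_+^m$ such that

$$c-\sum_i\mu_i\mathbf 1_{(y_i=v_i)}\le g(y)\quad\text{for all }y\in\mathscr Y.$$

**Lemma 2.** *$\underline{\mathbb E}_b(g)$ is the maximum of $c-\sum_i\mu_ib_i^{v_i}$ over the certificates for $g$.*

*Proof.* Duality gives this formula with two multipliers $\mu_i^0,\mu_i^1\ge0$ for each label. Subtract $t=\min(\mu_i^0,\mu_i^1)$ from both of them and from $c$. The constraints are unchanged, and the objective increases by $t(b_i^0+b_i^1-1)\ge0$. Hence one multiplier per label suffices. □

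### 2.3. Decisions from label-wise bounds

We use Walley's maximality criterion [17]. An alternative $a'$ *dominates* $a$ under $\mathscr P$ if

$$\underline{\mathbb E}_{\mathscr P}\big(\ell(a,\cdot)-\ell(a',\cdot)\big)>0 .$$

The maximal set $\hat A_\ell(\mathscr P)$ consists of the undominated alternatives. It grows with $\mathscr P$, and it contains every alternative that minimizes the expected loss for some $P\in\mathscr P$. We say "under $b$" for "under $\mathscr F(b)$", and set

$$M(b)=\hat A_\ell(\mathscr F(b)).$$

If $\mathscr P$ has label-wise bounds $b$, then $\mathscr P\subseteq\mathscr F(b)$, so $\hat A_\ell(\mathscr P)\subseteq M(b)$. The set $\mathscr F(b)$ has these same bounds. Therefore **$M(b)$ is the smallest outer approximation that can be deduced from $b$**.

**Example 1.** Take two labels, with $p_1=P(y_1=1)\in[0.7,0.8]$ and $p_2=P(y_2=1)\in[0.41,0.45]$. The Hamming rule of [7] predicts $[1\,0]$. With $t=P([1\,1])$, the expected F-measures of $[1\,0]$, $[0\,1]$ and $[1\,1]$ are

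$$p_1-t/3,\qquad p_2-t/3,\qquad \tfrac23(p_1+p_2)-t/3,$$

and that of $[0\,0]$ is at most $0.3$. The vector $[1\,1]$ is always strictly best. For the F-measure we thus have $M(b)=\{[1\,1]\}$: the bounds determine the prediction, and it differs from the Hamming one.

## 3. Making multilabel predictions from label-wise bounds

For a symmetric loss, $\ell(a,\cdot)-\ell(a',\cdot)$ depends only on the counts in the at most $K^2$ blocks on which $(a_i,a_i')$ is constant. Lemma 1 therefore decides a single comparison. The difficulty is that there are exponentially many alternatives, each with exponentially many competitors.

### 3.1. Symmetric losses

Fix $\varepsilon\in(0,1]$ and label-wise bounds $b$, and write $b^\varepsilon=(1+\varepsilon)b+\varepsilon/m$, entrywise. We will divide the alternatives into polynomially many groups, within which dominance can be transferred at the price of a small change of the bounds.

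We first round the bounds. Set

$$N=\lceil16/\varepsilon\rceil,\qquad \eta=1/N,\qquad X=Nm,\qquad \rho=(1+\eta)^2 .$$

For each label $i$, choose a value $v$ with $b_i^v\ge1/2$. Call it the *heavy* value of $i$, and call the other value *light*. Round the bound of the heavy value up to a multiple of $\eta$. Round the bound of the light value up to the nearest number $x_i/X$ with $x_i\in\{1,\dots,X\}$. The resulting array $\tilde b$ satisfies

$$b\le\tilde b\le(1+2\eta)b+\eta/m .$$

Since $(1+\eta)^8\le e^{\varepsilon/2}\le1+\varepsilon$, it follows that

$$b\le\tilde b\le\rho^3\tilde b\le b^\varepsilon. \tag{1}$$

The *class* of a label is its heavy value together with the rounded bound of that value. There are at most $2N$ classes.

A *colouring* assigns to each label a colour from a finite set. An alternative is a colouring with $K$ colours, and a pair of alternatives is a colouring with $K^2$ colours. A *cell* of a colouring is the set of labels with a given class and a given colour. For a cell $B$, let $Q_B(t)$ be the sum of the $t$ smallest numbers $x_i$, $i\in B$. Two colourings are *similar* if all their corresponding cells $B,B'$ satisfy

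$$|B|=|B'|\qquad\text{and}\qquad \rho^{-1}Q_B(t)\le Q_{B'}(t)\le\rho\,Q_B(t)\quad(1\le t\le|B|).$$

**Lemma 3.** *Let $z,z'$ be similar colourings, $g:\mathscr Y\to\mathbb R$ and $\gamma\ge1$. There is a permutation $\pi$ such that $\pi z=z'$ and*

$$\underline{\mathbb E}_{\gamma\tilde b}(\pi g)\ \ge\ \underline{\mathbb E}_{\rho\gamma\tilde b}(g).$$

*Proof.* Let $(c,v,\mu)$ be an optimal certificate for $g$ under $\rho\gamma\tilde b$. We let $\pi$ map each cell $B$ of $z$ onto the corresponding cell $B'$ of $z'$, as follows. Let $i_1,\dots,i_r$ be the labels $i\in B$ for which $v_i$ is the light value, ordered so that $\mu_{i_1}\ge\dots\ge\mu_{i_r}$. Send $i_t$ to the label of $B'$ with the $t$-th smallest $x$, and complete the bijection arbitrarily.

With the convention $\mu_{i_{r+1}}=0$, summation by parts gives

$$\sum_{t=1}^r\mu_{i_t}x_{\pi(i_t)}=\sum_{t=1}^r(\mu_{i_t}-\mu_{i_{t+1}})Q_{B'}(t)\le\rho\sum_{t=1}^r(\mu_{i_t}-\mu_{i_{t+1}})Q_B(t)\le\rho\sum_{t=1}^r\mu_{i_t}x_{i_t}.$$

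The last step uses $Q_B(t)\le x_{i_1}+\dots+x_{i_t}$. For the other labels of $B$, the value $v_i$ is heavy, and $\tilde b_{\pi(i)}^{v_i}=\tilde b_i^{v_i}$ because $\pi$ preserves classes. Summing over the cells,

$$\sum_i\mu_i\tilde b_{\pi(i)}^{v_i}\le\rho\sum_i\mu_i\tilde b_i^{v_i}.$$

As $(c,\pi v,\pi\mu)$ is a certificate for $\pi g$, Lemma 2 gives the result. □

We now need to describe a cell, up to similarity, by one of polynomially many states. Recording where a monotone function crosses a geometric sequence of levels is a standard device [11]. Here there are about $\log m$ levels and $m$ positions for each crossing, so it only gives the bound $m^{O(\log m)}$. The next lemma records each crossing only as precisely as needed. Convexity then makes the number of choices telescope.

**Lemma 4.** *One can assign a state to each nondecreasing sequence of at most $m$ integers from $\{1,\dots,X\}$ so that:*

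1. *the state after appending a term is computable from the previous state and that term, in time polynomial in $Nm$;*
2. *two sequences with the same state have the same length, and their partial sums agree within a factor $\rho$;*
3. *there are at most $(Nm)^{O(N)}$ states.*

*Proof.* The empty sequence has its own state. For a sequence of length $n\ge1$, let $Q:[0,n]\to\mathbb R$ interpolate its partial sums linearly. Then $Q(0)=0$, and $Q$ is convex with slopes in $[1,X]$. Put $q_k=(1+\eta)^k$, let $L\ge0$ be the largest integer with $q_L\le Q(n)$, and put $t_k=Q^{-1}(q_k)$ for $0\le k\le L$. For $0\le k<L$, define

$$d_k=t_{k+1}-t_k,\qquad j_k=\lfloor\log_2d_k\rfloor,\qquad s_k=2^{j_k}\lceil t_k/2^{j_k}\rceil .$$

Note that $s_k\in[t_k,t_{k+1})$. The state is

$$\big(n,\ Q(n),\ t_L,\ (j_k,s_k)_{0\le k<L}\big).$$

*Property 1.* Appending a term $x$ leaves the existing pairs $(j_k,s_k)$ unchanged. The new crossing points are $t_k=n+(q_k-Q(n))/x$, for the $k\ge 0$ with $Q(n)<q_k\le Q(n)+x$. Together with the stored $t_L$, they determine the new pairs. All these numbers are rationals of polynomial bit length.

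*Property 2.* Fix an integer $t\in[1,n]$, and let $k$ be the number of points $s_0,\dots,s_{L-1}$ that are at most $t$. This number is determined by the state.

- If $k\ge1$, then $Q(t)\ge Q(s_{k-1})\ge q_{k-1}$. If $k=0$, then $Q(t)\ge1>q_{-1}$.
- If $k<L$, then $Q(t)\le Q(s_k)\le q_{k+1}$. If $k=L$, then $Q(t)\le Q(n)<q_{L+1}$.

So $Q(t)\in[q_{k-1},q_{k+1}]$ for all sequences with this state, and $q_{k+1}/q_{k-1}=\rho$.

*Property 3.* The integers $n\le m$ and $Q(n)\le mX$ take $(Nm)^{O(1)}$ values. They determine $L$, and $L\le N\log_2(mX)$. We have $t_L=t+(q_L-Q(t))/x$ for some integers $t<m$, $Q(t)\le mX$ and $x\le X$. So $t_L$ also takes $(Nm)^{O(1)}$ values. It remains to count the lists $(j_k,s_k)$ for a given $L\ge1$.

Since $\eta/X\le d_k\le m$, all $j_k$ lie in a fixed interval of $J=O(\log(Nm))$ integers. Convexity of $Q$ gives

$$\frac{q_{k+2}-q_{k+1}}{d_{k+1}}\ge\frac{q_{k+1}-q_k}{d_k},$$

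so $d_{k+1}\le(1+\eta)d_k\le2d_k$. The integers $e_k=j_k+1-j_{k+1}$, for $0\le k\le L-2$, are therefore nonnegative. Their sum telescopes:

$$\sum_ke_k=L-1+j_0-j_{L-1}\le L+J. \tag{2}$$

There are at most $2^{2L+J}$ nonnegative integer vectors of length $L-1$ with sum at most $L+J$. Hence there are at most $J\,2^{2L+J}$ sequences $(j_k)$.

Fix such a sequence. The point $s_0\in[0,m]$ is a multiple of $2^{j_0}>\eta/(2X)$, so it takes $(Nm)^{O(1)}$ values. The point $s_{k+1}$ is a multiple of $2^{j_{k+1}}$, and

$$0<s_{k+1}-s_k<d_k+d_{k+1}\le3d_k<3\cdot2^{e_k}\cdot2^{j_{k+1}} .$$

Given $s_k$, it thus takes at most $3\cdot2^{e_k}$ values. By (2), the product of these numbers is at most $3^L2^{L+J}$. In total there are $(Nm)^{O(1)}2^{O(L+J)}=(Nm)^{O(N)}$ states. □

We represent sets of alternatives by *decision diagrams*. Such a diagram is a layered graph with one root, which reads the coordinates of a vector in a fixed order. Each nonterminal node has one outgoing arc per value of the coordinate it reads, and each terminal node is accepted or rejected. The diagram represents the vectors whose path ends at an accepted node. We can now prove the main result.

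**Proposition 1.** *Let $\ell$ be a symmetric loss, $b$ the label-wise bounds of a credal set $\mathscr P$, and $\varepsilon\in(0,1]$. From $\ell$, $b$ and $\varepsilon$, a deterministic algorithm computes a decision diagram for a set $\hat S$ such that*

$$\hat A_\ell(\mathscr P)\ \subseteq\ M(b)\ \subseteq\ \hat S\ \subseteq\ M(b^\varepsilon).$$

*Its running time is $(m/\varepsilon)^{O(K^2/\varepsilon^2)}$ times a polynomial in the bit length of the input.*

*Proof.* Order the labels by nondecreasing $x_i$. For a set of $C$ colours, define a diagram $D_C$ that reads a colouring in this order. Its current node holds, for each of the at most $2NC$ cells, the state of the sequence of numbers $x_i$ read so far in that cell. By Lemma 4, $D_C$ can be built layer by layer in time $(Nm)^{O(CN^2)}$, and two colourings that reach the same terminal node are similar.

For each terminal node of $D_K$, proceed as follows.

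1. Choose an alternative $a$ that reaches it, called its *representative*.
2. In $D_{K^2}$, keep only the arcs whose colour at label $i$ has first component $a_i$. For each terminal node that is still reachable, choose one pair $(a,a')$ reaching it.
3. Reject the node if one of the chosen $a'$ dominates $a$ under $\rho\tilde b$. Accept it otherwise.

Let $\hat S$ be the set represented by $D_K$. Each test in step 3 is a linear program of size $m^{O(K^2)}$ by Lemma 1, which gives the running time.

Consider any alternative $h$, and let $a$ be the representative of its terminal node. Then $h$ and $a$ are similar. We will use that, by symmetry of the loss,

$$\pi\big(\ell(a,\cdot)-\ell(a',\cdot)\big)=\ell(\pi a,\cdot)-\ell(\pi a',\cdot).$$

Suppose that $h\notin\hat S$. Then some $a'$ dominates $a$ under $\rho\tilde b$. Lemma 3 with $\gamma=1$ gives $\pi$ such that $\pi a=h$ and $\pi a'$ dominates $h$ under $\tilde b$. By (1), $h\notin M(b)$.

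Suppose now that $h\notin M(b^\varepsilon)$. By (1), $h$ is dominated under $\rho^3\tilde b$. Lemma 3 with $\gamma=\rho^2$ shows that $a$ is dominated under $\rho^2\tilde b$, say by $a''$. The pair $(a,a'')$ reaches the same terminal node of $D_{K^2}$ as one of the pairs $(a,a')$ chosen in step 2. Apply Lemma 3 to these two pairs, with $\gamma=\rho$ and $g=\ell(a,\cdot)-\ell(a'',\cdot)$. The resulting permutation satisfies $\pi a=a$ and $\pi a''=a'$, so $a'$ dominates $a$ under $\rho\tilde b$. The node is rejected, and $h\notin\hat S$. □

Two ideas in this proof have antecedents elsewhere. Approximation by a diagram of small width is used for counting knapsack solutions [9]. Controlling all ordered weighted sums through partial sums, and enumerating polynomially many rounded profiles, is used in minimum-norm optimization [4].

In time polynomial in the size of the diagram, we can count the elements of $\hat S$, and find the values each coordinate takes on $\hat S$. For $K=2$, the latter gives the smallest partial vector in $\{0,1,*\}^m$ containing $\hat S$, which is the form of prediction used in [7]. After deleting the nodes that lead to no accepted node, we can also list $\hat S$ with polynomial delay.

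The guarantee of Proposition 1 does not depend on the scale of the loss. For a bounded loss, it also limits the margin by which a retained alternative can be dominated under the original bounds.

**Corollary 1.** *If $\ell$ takes values in $[0,R]$, then every $a\in M(b^\varepsilon)$, and so every $a\in\hat S$, satisfies*

$$\underline{\mathbb E}_b\big(\ell(a,\cdot)-\ell(a',\cdot)\big)\le3\varepsilon R\quad\text{for all }a'\in\mathscr A.$$

*Proof.* Let $g=\ell(a,\cdot)-\ell(a',\cdot)$, suppose that $\underline{\mathbb E}_b(g)>3\varepsilon R$, and take an optimal certificate $(c,v,\mu)$. Evaluating it at $y=1-v$ gives $c\le R$, hence $\sum_i\mu_ib_i^{v_i}\le R$. Replacing each $\mu_i$ by $\min(\mu_i,2R)$ still gives a certificate, because $c-2R\le-R\le g$. Under $b^\varepsilon$, its value is at least $\underline{\mathbb E}_b(g)-\varepsilon R-2\varepsilon R>0$. So $a\notin M(b^\varepsilon)$. □

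The next example shows why the additive part of the widening must shrink with $m$.

**Example 2.** Take the 0/1 loss and $[l_i,u_i]=[0,0]$ for all $i$, so that only the zero vector is maximal. Under $b^\varepsilon$, this vector has probability at least $1-\varepsilon$, and it remains the only maximal one for $\varepsilon<1/2$. If the intervals were instead widened to $[0,\varepsilon]$, with $m\ge1/\varepsilon$, every vector would have lower probability zero. All $2^m$ vectors would then be maximal.

### 3.2. Monotone losses

We now take $K=2$ and give conditions under which membership in $M(b)$ can be tested without widening.

A symmetric loss is *monotone* if it never increases when $(TP,FP,FN)$ is replaced by $(TP+1,FP-1,FN-1)$. All losses named in Section 2.1 are monotone. The intervals are *unnested* if there are no $i,j$ with $l_j<l_i$ and $u_i<u_j$. This holds whenever the two endpoints are obtained by applying fixed nondecreasing functions to a point estimate for each label. Examples are the imprecise Dirichlet model with a common sample size, and contamination or total variation neighbourhoods of a distribution.

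Given $a\in\{0,1\}^m$, form two lists:

- the labels with $a_i=0$, in decreasing lexicographic order of $(l_i,u_i)$;
- the labels with $a_i=1$, in increasing lexicographic order of $(u_i,l_i)$.

The *challenger* $a^{s,t}$ is obtained from $a$ by flipping the first $s$ labels of the first list and the first $t$ labels of the second. Let $\hat C$ be the set of vectors that are dominated under $b$ by none of their challengers.

**Proposition 2.** *For every symmetric loss, $M(b)\subseteq\hat C$, and membership in $\hat C$ is decided by at most $(m/2+1)^2$ linear programs of polynomial size. Moreover, $\hat C=M(b)$ in each of the following cases:*

1. *the loss is monotone and the intervals are unnested;*
2. *the loss is the 0/1 loss;*
3. *the loss is the Hamming loss, in which case $\hat C$ is the partial vector of [7, Proposition 1].*

*Proof.* The first sentence follows from the definitions and Lemma 1.

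*Case 1.* Suppose that $a'$ dominates $a$ and is not a challenger. In one of the lists, an unflipped label then precedes a flipped one. As the intervals are unnested, these two labels can be named $i,j$ so that

$$a_i=a_j,\qquad a_i'=0,\quad a_j'=1,\qquad l_i\ge l_j,\quad u_i\ge u_j .$$

Let $\sigma$ transpose $i$ and $j$. We show that $\sigma a'$ also dominates $a$.

Let $Y$ have a law in $\mathscr F(b)$, with marginals $p$. We define a second random vector $Y'$.

- If $p_i\le p_j$, put $Y'=\sigma Y$. Its law is in $\mathscr F(b)$, since $l_j\le l_i\le p_i\le p_j\le u_j\le u_i$.
- If $p_i>p_j$, the event $\{Y_i=1,Y_j=0\}$ has probability at least $p_i-p_j$. Using extra randomness, choose a subevent of probability exactly $p_i-p_j$. Put $Y'=Y$ on it and $Y'=\sigma Y$ elsewhere. Then $Y'$ has marginals $p$, so its law is in $\mathscr F(b)$.

Since $\sigma a=a$, we have $\ell(a,Y')=\ell(a,Y)$. We also have $\ell(\sigma a',Y)\le\ell(a',Y')$, by monotonicity on the chosen subevent and by symmetry elsewhere. Therefore

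$$\mathbb E\big(\ell(a,Y)-\ell(\sigma a',Y)\big)\ge\mathbb E\big(\ell(a,Y')-\ell(a',Y')\big)\ge\underline{\mathbb E}_b\big(\ell(a,\cdot)-\ell(a',\cdot)\big)>0 .$$

Replacing $a'$ by $\sigma a'$ decreases the sum of the list positions of the flipped labels. Repeating the step thus ends at a challenger that dominates $a$.

*Case 2.* If $a'$ dominates $a$, then $P(a')>0$ for all $P\in\mathscr F(b)$. Take $i,j$ with $a'_i=0$ and $a_j'=1$. If $l_j\le u_i$, some $P\in\mathscr F(b)$ has $y_j\le y_i$ almost surely, so that $P(a')=0$. Hence $l_j>u_i$ for all such pairs, and $a'$ is a challenger of $a$.

*Case 3.* If $a_i=0$ and $l_i>1/2$ for some $i$, then $a^{1,0}$ dominates $a$. If $a_i=1$ and $u_i<1/2$ for some $i$, then $a^{0,1}$ does. Otherwise, $a$ minimizes the expected Hamming loss for the product distribution with marginal $u_i$ where $a_i=1$ and $l_i$ where $a_i=0$. So $a\in M(b)$. □

The exchange in Case 1 is a counterpart of the probability ranking principle, which says that optimal predictions consist of the most probable labels when these are independent [12, 13]. Here the dependence is arbitrary, and the sorting applies to the changes made by a dominating vector.

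### 3.3. The weighted ranking loss

In this section the alternatives are rankings $r$, where $r(i)$ is the position of label $i$ and position 1 is the top. Given a weight $w:\mathscr Y\to\mathbb Q_+$, the weighted ranking loss is

$$\ell_w(r,y)=w(y)\sum_{y_i>y_j}\mathbf 1_{(r(i)>r(j))}=w(y)\Big(\sum_ir(i)y_i-\frac{|y|(|y|+1)}2\Big). \tag{3}$$

For a precise distribution, it is optimal to sort the labels by decreasing $\mathbb E(w(y)y_i)$ [5]. The swap argument of [7] extends to this loss, provided that the lower expectation of a difference is not split into two terms. Lemma 1 makes the splitting unnecessary.

**Proposition 3.** *Let $i\ne j$. Label $i$ precedes label $j$ in every maximal ranking under $\mathscr P$ if and only if*

$$\underline{\mathbb E}_{\mathscr P}\big(w(y)(y_i-y_j)\big)>0 .$$

*Consequently, the condition $\underline{\mathbb E}_b(w(y)(y_i-y_j))>0$ defines the largest partial order whose linear extensions contain the maximal rankings of every credal set with bounds $b$. If $w$ depends only on $|y|$, this order is computable in polynomial time.*

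*Proof.* Suppose that the lower expectation is positive and that $r(j)<r(i)$. Let $r'$ be $r$ with these two positions swapped. By (3),

$$\ell_w(r,y)-\ell_w(r',y)=\big(r(i)-r(j)\big)\,w(y)(y_i-y_j),$$

so $r'$ dominates $r$.

If the lower expectation is not positive, some $P\in\mathscr P$ has $\mathbb E_P(w(y)y_i)\le\mathbb E_P(w(y)y_j)$. Sort the labels $k$ by decreasing $\mathbb E_P(w(y)y_k)$, putting $j$ before $i$. By (3), this ranking is optimal for $P$, hence maximal.

The second claim follows as in Section 2.3. The third is Lemma 1 with the blocks $\{i\}$, $\{j\}$ and $[m]\setminus\{i,j\}$. □

For $w\equiv1$, sorting by the marginals is optimal in the precise case [6], and the order of Proposition 3 is the order $l_i>u_j$ of [7, Proposition 2]. That order is not valid for other weights.

**Example 3.** Take $m=4$ and the usual normalization $w(y)=1/(|y|(4-|y|))$, with $w=0$ when $|y|\in\{0,4\}$. Let labels 3 and 4 have the interval $[0,1]$, and let $l_1=1/2>u_2$. When $y_1\ne y_2$, the weight is $1/4$ or $1/3$, and either value can be obtained by choosing $y_3,y_4$. This gives

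$$\underline{\mathbb E}_b\big(w(y)(y_1-y_2)\big)=\frac18-\frac{u_2}3 .$$

Label 1 is thus guaranteed to precede label 2 exactly when $u_2<3/8$.

### 3.4. Discussion about the assumptions

We finally show that, unless P = NP, neither assumption in Case 1 of Proposition 2 can be removed, and the running time in Proposition 1 cannot be polynomial in $1/\varepsilon$.

**Proposition 4.** *Let $K=2$. Given a symmetric loss, bounds $b$ and a vector $a$, deciding whether $a\in M(b)$ is coNP-complete in each of the following cases:*

- *(a) the loss is monotone;*
- *(b) all intervals are single points, and hence unnested.*

*In either case, unless P = NP, no algorithm polynomial in the input size and $1/\varepsilon$ distinguishes $a\in M(b)$ from $a\notin M(b^\varepsilon)$.*

*Proof.* A dominating vector can be checked by Lemma 1, so the problem is in coNP.

*Construction.* Deciding whether an unweighted graph has a cut with at least $\kappa$ edges is NP-complete [8]. We make the graph connected by identifying one vertex from each component, and we then double every edge and the threshold. So we may assume that the graph has a closed walk $\nu_0,\dots,\nu_n$ using each of its $n$ edges once, and that $1\le\kappa\le n$.

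Put $m=2n$, $\theta=1/(4n)$ and $p_i=1-i\theta\ge1/2$. Let $T$ be a random integer with $P(T=t)=\theta$ for $0\le t<2n$ and $P(T=2n)=1/2$, so that $P(T\ge i)=p_i$. For $0\le x,z\le n$, define

$$\varphi(x,z)=2n(x^2+z^2)-\mathbf 1_{(\nu_x\ne\nu_z)},\qquad W=2n\,\mathbb E\lceil T^2/2\rceil,\qquad \tau=W-\theta(\kappa-\tfrac12).$$

Every prediction that does not have exactly $n$ ones gets the constant loss $\tau$. The intervals and the loss of the other predictions are as follows.

- In case (a), the intervals are $[1-p_i,p_i]$ and the loss is $\varphi(FP,FN)$. It is monotone, since $\varphi$ increases in each argument.
- In case (b), the intervals are $[p_i,p_i]$ and the loss is $\varphi(TP,FN)$.

We ask whether the zero vector is maximal. Only a prediction whose support $A$ has size $n$ can dominate it.

For such a prediction, let $\xi_i$ be the indicator of an error on label $i$ in case (a), and let $\xi_i=y_i$ in case (b). Its loss is $\varphi(U,V)$, where $U=\sum_{i\in A}\xi_i$ and $V=\sum_{i\notin A}\xi_i$. In both cases, every allowed law has $\mathbb E\xi_i\le p_i$, and every law with $\mathbb E\xi_i=p_i$ for all $i$ is allowed. Let $\Phi(A)$ be the maximum of $\mathbb E\varphi(U,V)$ over the allowed laws. The zero vector is dominated exactly when $\Phi(A)<\tau$ for some $A$.

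Write $\alpha_t=|A\cap[t]|$ and $\beta_t=t-\alpha_t$. Call $A$ *balanced* if $|\alpha_t-\beta_t|\le1$ for all $t$. This means that $A$ contains exactly one of $2k-1$ and $2k$ for each $k$. We have $\alpha_t^2+\beta_t^2=\lceil t^2/2\rceil$ when $|\alpha_t-\beta_t|\le1$, and the left side is larger by at least 2 otherwise.

*Unbalanced sets.* The choice $\xi_i=\mathbf 1_{(i\le T)}$ is allowed and gives $(U,V)=(\alpha_T,\beta_T)$. For unbalanced $A$, it yields

$$\Phi(A)\ge W+4n\theta-1=W>\tau .$$

*Balanced sets.* Let $\Delta(A)$ be the total variation distance between the laws of the vertices $\nu_{\alpha_T}$ and $\nu_{\beta_T}$. Put $\sigma_k=1$ if $2k-1\in A$, and $\sigma_k=-1$ otherwise. As $\alpha_t=\beta_t$ for even $t$, we have

$$\Delta(A)=\max_f\ \mathbb E\big(f(\nu_{\alpha_T})-f(\nu_{\beta_T})\big)=\max_f\ \theta\sum_{k=1}^n\sigma_k\big(f(\nu_k)-f(\nu_{k-1})\big), \tag{4}$$

where $f$ ranges over the $\{0,1\}$-valued functions on the vertices. We claim that

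$$\Phi(A)=W-\Delta(A). \tag{5}$$

For the lower bound, a maximal coupling of the two vertex laws gives two copies $T,T'$ of $T$ with $P(\nu_{\alpha_T}\ne\nu_{\beta_{T'}})=\Delta(A)$. Take $\xi_i=\mathbf 1_{(i\le T)}$ for $i\in A$, and $\xi_i=\mathbf 1_{(i\le T')}$ for $i\notin A$. This law is allowed, and its expected loss is $W-\Delta(A)$.

For the upper bound, we use the classical fact that comonotone variables have the largest sum in convex order. In our setting, $(U-k)_+$ is at most the sum of the $\xi_i$ over $A$ with its $k$ smallest indices removed. For any allowed law, $\mathbb E(U-k)_+$ is thus at most the sum of the corresponding $p_i$, which equals $\mathbb E(\alpha_T-k)_+$. A nondecreasing convex function $\psi$ on $\{0,\dots,n\}$ is a constant plus a nonnegative combination of the functions $(\cdot-k)_+$. Hence $\mathbb E\psi(U)\le\mathbb E\psi(\alpha_T)$, and likewise $\mathbb E\psi(V)\le\mathbb E\psi(\beta_T)$.

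Now let $f$ attain the maximum in (4). Then

$$\varphi(x,z)\le\big(2nx^2-f(\nu_x)\big)+\big(2nz^2+f(\nu_z)\big).$$

Each bracket has first differences at least $2n-1$ and second differences at least $4n-2$, so it is nondecreasing and convex. Taking expectations gives $\mathbb E\varphi(U,V)\le W-\Delta(A)$, which proves (5).

*Conclusion.* Every sign vector $\sigma$ comes from a balanced set. By (4),

$$\max_A\Delta(A)=\theta\max_f\sum_{k=1}^n|f(\nu_k)-f(\nu_{k-1})|,$$

which is $\theta$ times the size of a maximum cut. If this size is less than $\kappa$, then $\Phi(A)>\tau$ for all $A$, and the zero vector is in $M(b)$. Otherwise $\Phi(A)\le\tau-\theta/2$ for some $A$, and it is not. This proves coNP-hardness.

All losses in the construction lie in $[0,R]$ with $R=4n^3$. For $\varepsilon=1/(100n^4)$, we have $3\varepsilon R<\theta/2$. By Corollary 1, the zero vector is then outside $M(b^\varepsilon)$ whenever it is outside $M(b)$. This proves the last claim. □

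## 4. Conclusions

Efficient cautious prediction from label-wise bounds does not require a decomposable loss. For every symmetric loss, the smallest outer approximation that the bounds allow can be computed in polynomial time, up to any fixed widening. For the usual losses and unnested intervals, membership in it can be tested exactly. For ranking losses weighted by the number of relevant labels, the best partial order can also be computed exactly.

These results are optimal relative to label-wise information. A credal set that also constrains the dependence between labels may have a smaller maximal set than $M(b)$. The exponent in Proposition 1 is large, so Proposition 2 is the more practical procedure, and we do not know whether the exponent of $m$ can be made independent of $\varepsilon$. Finally, Proposition 4 takes the loss as part of the input. The exact complexity for the F-measure itself, with nested intervals, remains open.
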